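# The Price of Long-term Memory in Efficient Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for non-stationary contextual bandits relearn a policy after every change, even when the world returns to a state it has been in before. Luo, Wei, Agarwal and Langford (2018) asked for algorithms with long-term memory. We determine how much memory an argmax oracle can provide.

Consider $T$ rounds, $K$ actions, $N$ policies, and $S$ stationary segments that use only $n\ge2$ distinct distributions. For every budget of $Q$ oracle calls between $T^4$ and a small power of $N$, the minimax regret is
$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{KT\Big(n+\frac{S}{\ln Q}\Big)\ln N}\Big\}\Big).$$
Thus forgetting everything is minimax optimal among oracle-efficient algorithms, up to logarithmic factors. This holds even with two distributions and i.i.d. contexts, where inefficient algorithms do polynomially better. The lower bound uses no complexity assumption.

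The matching algorithm has no tests and no restarts. With polynomially many calls, it attains the inefficient rate $\widetilde O(\sqrt{KT(S+n\ln N)})$ whenever the first visit of each distribution makes up a constant fraction of its rounds. Finally, we show that adapting to an unknown $n$, unlike an unknown $S$, has a polynomial price even with unlimited computation.

## 1 Introduction

Many non-stationary environments repeat themselves. Weekends return, and so do seasons and groups of users. A learner should be able to pay once for learning a good policy in each situation, and afterwards pay only for recognizing the situation.

Statistically this is possible. Combining Exp4 (Auer et al., 2002) with mixing past posteriors (Bousquet and Warmuth, 2002) gives regret $\widetilde O(\sqrt{KT(S+n\ln N)})$, so the complexity $\ln N$ of the policy class is paid once per distribution. This method keeps a weight for every policy.

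Efficient methods instead reach the class through an argmax oracle. Luo et al. (2018) obtained regret $\widetilde O(\sqrt{KST\ln N})$ in this way, and Chen et al. (2019) and Wei and Luo (2021) removed the need to know $S$. All these algorithms restart when they detect a change, and so pay $\ln N$ once per segment. Luo et al. closed with two questions: how to obtain long-term memory, and how to obtain simpler algorithms that avoid restarting. Chen et al. raised the first question again.

Our answer is that *a learner with $Q$ oracle calls can pool about $\ln Q$ visits to a distribution, and no more.* We prove three results.

First, every algorithm with $Q$ calls suffers regret $\Omega(\min\{T,\sqrt{KST\ln N/\ln Q}\})$ on some sequence with just two distributions (Theorem 1). The gap can be the difference between learning and not learning. For $K=2$, $\ln N=T^{1/2}$ and $S=T^{3/4}$, regret $\widetilde O(T^{7/8})$ is achievable, but $\exp(T^{1/4})$ oracle calls still leave linear regret.

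Second, we give an algorithm, RECALL, that matches this bound across the range of budgets (Theorem 2). Its guarantee extends interval regret to arbitrary sets of rounds with similar distributions. It also identifies cases in which polynomially many calls give the full benefit of memory.

Third, RECALL has a tuning parameter, and we show that this is unavoidable (Theorem 3). When $S\le n^2$, an algorithm that is optimal on i.i.d. data gains essentially nothing from recurrence in the worst case.

**Table 1.** Regret with $S$ segments and $n\geq 2$ distributions, omitting factors polylogarithmic in $T$ and $K$ and the trivial cap $T$. The quantity $n_1$, defined in Section 2, satisfies $n\le n_1\le\widetilde O(S)$.

| Algorithm | Oracle calls | Regret |
|---|---|---|
| Exp4 with mixing past posteriors | $N$ | $\sqrt{KT(S+n\ln N)}$ |
| Luo et al. (2018), Chen et al. (2019) | polynomial | $\sqrt{KST\ln N}$ |
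| RECALL with $m=1$ | $T^4$ | $\sqrt{KT(S+n_1\ln N)}$ |
| RECALL | $Q$ | $\sqrt{KT(n+S/\ln Q)\ln N}$ |
| Lower bound | $Q$ | $\sqrt{KT(n+S/\ln Q)\ln N}$ |

**Related work.** Long-term memory for experts and multi-armed bandits was developed by Bousquet and Warmuth (2002), Koolen et al. (2012) and Zheng et al. (2019), with running time at least linear in the number of experts. Gafni et al. (2026) study the statistical value of recurrence. Assos et al. (2026) study efficient tracking of a few points in online convex optimization. For switching regret without memory, Syrgkanis et al. (2016) gave oracle-efficient algorithms, and Zhang (2026) adapts to an unknown number of switches in oblivious multi-armed bandits.

The closest lower bound is that of Hazan and Koren (2016), who showed that an optimization oracle does not make adversarial online learning efficient. Their obstacle disappears when contexts are i.i.d. Near-optimal static regret is then oracle-efficient even for adversarial rewards, both with full information (Buzaglo and Hazan, 2026) and, given samples of contexts, with bandit feedback (Banihashem and Hajiaghayi, 2026). Our lower bound holds with i.i.d. contexts from a known distribution, so it is a different obstacle. Borrowed techniques are credited where they are used.

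## 2 Preliminaries

We use the model of Luo et al. (2018). There is a context space $\mathcal X$ and a class $\Pi=(\pi_1,\dots,\pi_N)$ of maps from $\mathcal X$ to $K$ actions, with $K,N,T\ge2$. The environment fixes distributions $\mathcal D_1,\dots,\mathcal D_T$ on $\mathcal X\times[0,1]^K$ and draws $(x_t,r_t)\sim\mathcal D_t$ independently. In round $t$ the learner sees $x_t$, plays $a_t$ and observes $r_t(a_t)$.

Let $\mathcal R_t(\pi)=\mathbb E\,r_t(\pi(x_t))$. For $A\subseteq[T]$ define
$$\mathrm{Reg}(A)=\sum_{t\in A}\Big(\max_{\pi\in\Pi}\mathcal R_t(\pi)-\mathbb E\,r_t(a_t)\Big),\qquad \mathrm{Reg}=\mathrm{Reg}([T]).$$
Let $\mathcal E(S,n)$ be the set of sequences with at most $S$ stationary segments and at most $n$ distinct distributions. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide only factors polylogarithmic in $T$ and $K$.

**Visits.** The *visits* of a nonempty set $A$ are its maximal intervals, and $S_A$ is their number. Let $v_A=\max_{s,t\in A}\|\mathcal D_s-\mathcal D_t\|_{\rm TV}$. For an integer $m\ge1$ and $t\in A$, let $M_t$ be the total length of the $m$ longest visits of $A\cap[1,t]$ (all of them if there are fewer). Define
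$$n_m(A)=\sum_{t\in A}\frac1{M_t}\ \ge 1.$$
If $A_1,A_2,\dots$ are the sets of rounds on which the distinct distributions occur, put $n_m=\sum_i n_m(A_i)$. This is the effective number of distributions for a learner that can pool $m$ visits.

**Definition 1.** An *argmax oracle* (AMO) receives finitely many pairs $(x,r)\in\mathcal X\times\mathbb R^K$ and returns a policy maximizing $\sum_{(x,r)}r(\pi(x))$.

An algorithm is *oracle-efficient* if, with any AMO, its running time and number of calls are polynomial in $T$, $K$ and $\ln N$. Our algorithm needs only an AMO. Our lower bound allows a stronger oracle.

**Definition 2.** A *query* consists of a finitely supported real function $w(x,a)$ and offsets $o\in\mathbb R^N$. Its answer is the smallest index $j$ maximizing $o_j+\sum_x w(x,\pi_j(x))$, together with the whole map $\pi_j$. A *$Q$-query algorithm* learns about $\Pi$ only through at most $Q$ queries. Its other computation is unrestricted.

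Taking $o=0$ gives an AMO. Other offsets let the learner read a chosen policy or optimize over a chosen set of indices. Independent Gumbel offsets let it sample from exponential weights.

## 3 Regret on Recurring Distributions

### 3.1 A lower bound

**Theorem 1.** *There is a constant $c>0$ with the following property. Let $K$ and $N$ be even, $S\le T$, $Q\ge2$ and $N\ge(16KQ)^{65}$. For every $Q$-query algorithm there are a class of $N$ policies and a sequence in $\mathcal E(S,2)$ on which*
$$\mathrm{Reg}\ge c\min\Big\{T,\sqrt{\frac{KST\ln N}{\ln Q}}\Big\}.$$
*The contexts are i.i.d. and uniform on a known set, and the possible switching times are known.*

The proof is in Appendix B. One distribution rewards a hidden policy, and the other rewards its mirror image. A fair coin chooses between them in each segment.

Each segment is too short to identify the policy, and adding up segments cancels the signal. The learner could undo the cancellation by guessing the coins, but $Q$ guesses cover only about $\ln Q$ segments. The main step shows that no other weighting of the data does better.

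Symmetric mixtures are a familiar source of hardness in sparse regression (Brennan and Bresler, 2020). Our query-by-query argument is in the spirit of statistical query lower bounds (Kearns, 1998).

For $K=2$ the instance is binary classification with fully observed labels, so the obstacle does not come from bandit feedback. The instance is also realizable by a family of $N$ regression functions, and least squares over that family is a single query. A regression oracle therefore does not help.

### 3.2 RECALL

Let $\mathcal B$ be the family of subsets of $[T]$ with at most $m$ visits, including the empty set. Then $|\mathcal B|\le T^{2m}$. Each $B\in\mathcal B$ is a *guess* that the rounds in $B$ came from the current distribution. For a list $C$ of policies, define the bonus
$$b_C(x,a)=\frac1{1+\#\{\text{entries }\pi\text{ of }C:\ \pi(x)=a\}}.$$

---

**Algorithm 1: RECALL**

**Input:** integers $m\ge1$ and $1\le J\le T$.

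**Initialize:** $\lambda=4(1+\ln T)$, and awake and asleep weights $W_1(B)=\overline W_1(B)=1/(2|\mathcal B|)$.

For $t=1,\dots,T$:

1. Let $P_t(B)\propto W_t(B)$, and let $C_{t,0}$ be the empty list.
2. For $k=1,\dots,J$, let every guess $B$ propose
$$\pi^B_{t,k}\in\arg\max_{\pi\in\Pi}\sum_{s\in B,\ s<t}\Big(\hat r_s(\pi(x_s))+\lambda\, b_{C_{t,k-1}}(x_s,\pi(x_s))\Big).$$
 Draw a guess from $P_t$ and append its proposal to $C_{t,k-1}$ to form $C_{t,k}$.
3. Let $C_t=C_{t,J}$. Observe $x_t$ and play the action of a uniformly random entry of $C_t$. Set
$$\hat r_t(a)=J\,b_{C_t}(x_t,a)\,r_t(a)\,\mathbf 1\{a=a_t\}.$$
4. Give each guess the gain
$$g_t(B)=\frac1J\sum_{k=1}^J\Big(\hat r_t(\pi^B_{t,k}(x_t))+3\lambda\, b_{C_{t,k-1}}(x_t,\pi^B_{t,k}(x_t))\Big).$$
5. Set $W'(B)=W_t(B)\dfrac{1+g_t(B)/J}{1+\langle P_t,g_t\rangle/J}$, and then
$$W_{t+1}=(1-\tfrac1T)W'+\tfrac1T\overline W_t,\qquad \overline W_{t+1}=(1-\tfrac1T)\overline W_t+\tfrac1TW'.$$

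---

The difficulty is that the correct guess may have tiny weight. It must then learn from actions chosen by wrong guesses, which may never explore the best policy.

Two cancellations deal with this. The estimate $\hat r$ is pessimistic, so we need to control underexploration only for the best policy. The bonus in Step 2 cancels that error, at the cost of the bonuses collected by the guess's own proposals. Step 4 refunds this cost to the guess. The expected refund under $P_t$ is only $\widetilde O(K/J)$, because all guesses share one list.

The sleeping weights are those of Koolen et al. (2012), and $\hat r$ is the implicit exploration estimator (see Neu, 2015). Step 2 is related to the coordinate descent of Agarwal et al. (2014) and the counterfactual counts of Xu and Zeevi (2020). Refunding a base learner through a bonus follows Luo et al. (2022).

**Oracle-efficiency.** Each proposal is one AMO call, so there are at most $T^{2m+2}$ calls in total. For constant $m$ the algorithm is oracle-efficient.

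**Theorem 2.** *For every sequence of distributions and every nonempty $A\subseteq[T]$, RECALL guarantees*
$$\mathrm{Reg}(A)=O\Big((\ln T)^2\Big[\,|A|\Big(\frac KJ+v_A\Big)+J\,S_A+J\,(m+\ln N)\,n_m(A)\Big]\Big).$$

The proof is in Appendix C. Nothing is assumed about the rounds outside $A$, and the number of visits $S_A$ is not multiplied by $\ln N$.

## 4 Implications

The proofs for this section are in Appendix D.

**Switching regret.** We first apply Theorem 2 to the rounds of each distribution.

**Corollary 1.** *Let $m\le\lceil\ln N\rceil$. On every sequence in $\mathcal E(S,n)$, RECALL guarantees*
$$\mathrm{Reg}=\widetilde O\big(KT/J+J(S+n_m\ln N)\big),\qquad\text{and}\qquad n_m\le(1+\ln T)(n+S/m).$$
*Tuning $J$ gives $\mathrm{Reg}=\widetilde O(\sqrt{KT(S+n_m\ln N)})$.*

Suppose the first visit of each distribution makes up a constant fraction of its rounds. Then $n_1=O(n\ln T)$, and an oracle-efficient algorithm attains the inefficient rate, however short and numerous the later visits are. So reusing a policy that has been learned is cheap. The hard task is learning one from many short visits.

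Choosing $m$ according to the budget gives our main result.

**Corollary 2.** *Let $K,N$ be even, $2\le n\le S\le T$, and $T^4\le Q\le N^{1/65}/(16K)$. The minimax regret of $Q$-query algorithms, over classes of $N$ policies and sequences in $\mathcal E(S,n)$, is*
$$\widetilde\Theta\Big(\min\Big\{T,\sqrt{KT\Big(n+\frac S{\ln Q}\Big)\ln N}\Big\}\Big).$$

**Interval and dynamic regret.** RECALL also recovers the tuned guarantees of ADA-ILTCB (Luo et al., 2018) without tests or restarts. Let $\bar\Delta=\sum_{t\ge2}\|\mathcal D_t-\mathcal D_{t-1}\|_{\rm TV}$.

**Corollary 3.** *Let $m=1$. With $J$ tuned to $L\le T$, every interval $I$ of length at most $L$ satisfies $\mathrm{Reg}(I)=\widetilde O(|I|v_I+\sqrt{LK\ln N})$. With $J$ tuned to $\bar\Delta$,*
$$\mathrm{Reg}=\widetilde O\big((K\bar\Delta\ln N)^{1/3}T^{2/3}+\sqrt{KT\ln N}\big).$$

## 5 Long-term Memory with No Parameters

Without memory, the optimal rate can be reached with no knowledge of $S$. The analogous statement for $n$ is false, for statistical reasons.

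**Theorem 3.** *There is a constant $c>0$ with the following property. Let $K=3$, $2\le n\le S\le T$, and let $N>1024\,T^8$ be a power of two. There is a class of $N$ policies such that, for every algorithm with unrestricted access to it, the worst-case regret $R$ on i.i.d. sequences and the worst-case regret $R'$ on $\mathcal E(S,n)$ satisfy*
$$R'\ge c\min\Big\{T,\ \frac{nT\ln N}{R},\ \sqrt{\frac{ST\ln N}{\ln n}}\Big\}.$$

For example, let $S=n^2$, $n\le\ln N$ and $T\ge S\ln N$. A tuned algorithm has regret $\widetilde O(\sqrt{nT\ln N})$. Any algorithm with $R=\widetilde O(\sqrt{T\ln N})$ has regret $\widetilde\Omega(n\sqrt{T\ln N})$, which is the rate without memory.

The middle term has the same form as the trade-off in Corollary 1 with $m=\lceil\ln N\rceil$ and $J\approx T/R$. The proof is in Appendix E. Like the model selection lower bound of Marinov and Zimmert (2021), it hides a good policy behind costly actions.

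## 6 Conclusions

We have determined the trade-off between oracle calls and regret when distributions recur, up to logarithmic factors. Three questions remain:

1. RECALL is simple, but $T^4$ calls are impractical. How few calls suffice for its $m=1$ guarantee?
2. Theorem 3 does not rule out adapting to $n_1$. Is that possible?
3. Theorem 1 concerns black-box access. Which structured classes allow more visits to be pooled efficiently?

## Appendix A. Preliminaries

By convexity, a random variable $X\in[0,1]$ satisfies
$$\mathbb E e^{X}\le e^{2\mathbb EX},\qquad \mathbb Ee^{-X}\le e^{-\mathbb EX/2}.\tag{1}$$
By Jensen's inequality, if $\mathbb Ee^{Y_i}\le1$ for $i=1,\dots,M$, then
$$\mathbb E\max_iY_i\le\ln M.\tag{2}$$

**Lemma 1.** *Let $\psi(z)=z\ln z-z+1$. For $0<z\le K$ and $0<\beta\le1/2$:*

- *(a) $z\ln^2z\le(2+\ln K)\psi(z)$;*
- *(b) $\big(((1+z)/2)^\beta-1\big)^2\le4\beta^2\psi(z)$.*

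*Proof.* (a) Both sides vanish at $z=1$, and $(z\ln^2z)'=(2+\ln z)\psi'(z)$. The right side minus the left side therefore has derivative $\ln(K/z)\ln z$. So this difference is minimized at $z=1$.

(b) Put $u=((1+z)/2)^\beta$. For $z\ge1$, concavity gives $0\le u-1\le(\sqrt z)^{2\beta}-1\le2\beta(\sqrt z-1)$. For $z\le1$,
$$0\le1-u\le\beta\ln\tfrac2{1+z}\le\beta(1-z)\le2\beta(1-\sqrt z).$$
Finally, $\psi(z)-(\sqrt z-1)^2=2\sqrt z\,\psi(\sqrt z)\ge0$. ∎

## Appendix B. Proofs for the Lower Bound

Name the actions $\mathcal A=\{\pm1,\dots,\pm K/2\}$ and let $|\mathcal X|=4T^2$. Let $\mu$ be the uniform distribution on maps $f:\mathcal X\to\mathcal A$. Put
$$\phi(a,b)=\mathbf 1\{b=a\}-\mathbf 1\{b=-a\}.$$
Cut $[T]$ into intervals $I_1,\dots,I_S$ of length at most $L=\lceil T/S\rceil$, and let $s(t)$ be the index of the interval containing $t$. Let $0\le\varepsilon\le1/2$.

A *threshold set* is a set $\{f:\sum_xw(x,f(x))\ge\theta\}$. Since there are finitely many maps, a strict inequality also defines a threshold set. The key lemma says that a threshold set that is rare under $\mu$ stays rare after a signal with random signs is planted.

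**Lemma 2.** *Fix distinct contexts $x_1,\dots,x_T$, actions $a_t$, and signs $y_t$. For $\sigma\in\{\pm1\}^S$, let $\nu_\sigma$ be the product distribution on maps with*
$$\nu_\sigma(f(x_t)=b)=\frac{1+2\varepsilon\sigma_{s(t)}y_t\phi(a_t,b)}K$$
*and all other coordinates uniform. Let $H$ be a threshold set with $\mu(H)\le e^{-d}$, where $d\ge32(2+\ln K)$. If $\rho\ge\max\{\varepsilon^2L/K,\,1/64\}$ and $\sigma$ is uniform, then*
$$\mathbb E_\sigma\,\nu_\sigma(H)\le\exp\Big(-\frac d{4096\rho}\Big).$$

*Proof.* Write $H=\{Z\ge\theta\}$ with $Z(f)=\sum_xw(x,f(x))$. We may assume that $H$ is nonempty.

**Step 1: replace $Z$ by a log-likelihood ratio.** Consider the product distribution $q\propto\mu e^{\alpha Z}$. Its divergence $\mathrm{KL}(q\|\mu)$ is continuous in $\alpha$ and vanishes at $\alpha=0$. As $\alpha\to\infty$ it tends to $-\ln\mu(\arg\max Z)$, which is at least $d$ because $H$ contains all maximizers. Choose $\alpha>0$ so that the divergence equals $\kappa=d/4$.

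Let $z_x(b)=K\,q(f(x)=b)$ and $\kappa_x=\frac1K\sum_b\psi(z_x(b))$, so that $\sum_x\kappa_x=\kappa$. The function $F(f)=\sum_x\ln z_x(f(x))$ is an increasing affine function of $Z$. Under $q$ it has mean $\kappa$. By independence and Lemma 1(a), its variance is at most $(2+\ln K)\kappa$. Chebyshev's inequality gives
$$q(F<\kappa/2)\le4(2+\ln K)/\kappa\le1/2.$$

The data processing inequality gives $\kappa\ge q(H)\,d-\ln2$, so $q(H)<1/2$. Hence some $f\notin H$ has $F(f)\ge\kappa/2$. Every member of $H$ has a larger value of $Z$, so $F\ge\kappa/2$ on $H$.

**Step 2: bound a fractional moment.** Let $\beta=1/(128\rho)\le1/2$, and define
$$u_x(b)=\Big(\frac{1+z_x(b)}2\Big)^\beta,\qquad U(f)=\prod_xu_x(f(x)).$$
Since $(1+z)/2\ge\sqrt z$, we have $U\ge e^{\beta\kappa/4}$ on $H$. By concavity, $\frac1K\sum_bu_x(b)\le1$ for every $x$.

Put $\delta_t=u_{x_t}(a_t)-u_{x_t}(-a_t)$. Then
$$\mathbb E_{\nu_\sigma}U\le\prod_t\Big(1+\frac{2\varepsilon}K\sigma_{s(t)}y_t\delta_t\Big)\le\exp\Big(\sum_s\sigma_sc_s\Big),\qquad c_s=\frac{2\varepsilon}K\sum_{t\in I_s}y_t\delta_t.$$
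Lemma 1(b) gives $\delta_t^2\le2\sum_b(u_{x_t}(b)-1)^2\le8\beta^2K\kappa_{x_t}$. By Cauchy–Schwarz, and because the contexts are distinct,
$$\frac12\sum_sc_s^2\le\frac{2\varepsilon^2L}{K^2}\cdot8\beta^2K\kappa\le16\rho\beta^2\kappa=\frac{\beta\kappa}8.$$
Using $\cosh c\le e^{c^2/2}$, we get $\mathbb E_\sigma\mathbb E_{\nu_\sigma}U\le e^{\beta\kappa/8}$. Markov's inequality gives $\mathbb E_\sigma\nu_\sigma(H)\le e^{-\beta\kappa/8}$, which is the claim. ∎

*Proof of Theorem 1.* Set
$$d=\ln\frac N{16Q},\qquad\rho=\frac d{4096\ln(16Q)},\qquad\varepsilon=\min\Big\{\frac12,\sqrt{\frac{K\rho}L}\Big\}.$$
The assumption on $N$ gives $d\ge64\ln(16KQ)$ and $d\ge\frac12\ln N$. In particular, the numerical conditions of Lemma 2 hold.

**The instance.** Draw independently maps $f_1,\dots,f_{N/2}\sim\mu$, a uniform index $j^*\in[N/2]$, and uniform signs $\sigma\in\{\pm1\}^S$. The class is $(f_1,-f_1,f_2,-f_2,\dots)$. Write $f^*=f_{j^*}$.

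Contexts are uniform on $\mathcal X$. The reward $r_t(a)$ is Bernoulli with mean
$$\tfrac12+\varepsilon\,\sigma_{s(t)}\,\phi(a,f^*(x_t)),$$
with $r_t(-a)=1-r_t(a)$ and different pairs of actions independent. The sequence belongs to $\mathcal E(S,2)$. The policy $\sigma_{s(t)}f^*$ picks the best action at every context, and every other action loses at least $\varepsilon$.

The contexts are distinct with probability at least $7/8$. We condition on this event until the last step.

**The blind run.** Run the algorithm a second time with the same contexts, reward vectors and random bits. In this *blind run*, answer queries as if the two indices of $\pm f^*$ were absent. We may assume that the algorithm makes at most $Q$ queries whatever answers it receives.

Let $a_t$ denote the blind actions and $y_t=2r_t(a_t)-1$. The *view* $\mathcal V$ consists of $j^*$, the other maps, the random bits, the contexts, and $y_1,\dots,y_T$. It determines the blind run.

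Given the part of the view other than $y$, the probability of $(\sigma,f^*,y)$ is
$$2^{-S}\,\mu(f^*)\prod_t\frac{1+2\varepsilon\sigma_{s(t)}y_t\phi(a_t,f^*(x_t))}2,$$
where $a_t$ is a function of $y_1,\dots,y_{t-1}$. Since $\sum_b\phi(a,b)=0$ and the contexts are distinct, this formula shows three things:

- the law of $\mathcal V$ does not depend on $\varepsilon$;
- given $\mathcal V$, the signs $\sigma$ are uniform;
- given $(\mathcal V,\sigma)$, the map $f^*$ has law $\nu_\sigma$.

For each blind query, the condition that $f^*$ would beat the returned policy says that $f^*$ lies in a threshold set determined by $\mathcal V$. The same holds for $-f^*$. Let $\mathcal H$ be the union of these at most $2Q$ sets. The real run returns an index of the hidden pair if and only if $f^*\in\mathcal H$. Otherwise the two runs coincide.

**The runs usually coincide.** First consider the same algorithm in the experiment with $\varepsilon=0$. There the real run is independent of $j^*$, so it returns an index of the hidden pair with probability at most $2Q/N$. Also, $f^*$ has law $\mu$ given $\mathcal V$. Hence $\mathbb E\,\mu(\mathcal H)\le2Q/N$.

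This inequality concerns only the law of $\mathcal V$, so it also holds for our $\varepsilon$. By Markov's inequality, $\mu(\mathcal H)\le e^{-d}$ with probability at least $7/8$. For such a view, apply Lemma 2 to each threshold set. This gives
$$\Pr(f^*\in\mathcal H)\le\frac18+2Q\,e^{-d/(4096\rho)}=\frac14.$$

**The regret.** In the blind run, $f^*(x_t)$ is uniform and independent of $(a_t,\sigma)$. So $a_t$ is the best action with probability $1/K\le1/2$. The real action is therefore suboptimal with probability at least $1/4$.

Removing the conditioning, the regret averaged over the instance is at least $\frac78\cdot\frac14\,\varepsilon T$. Some fixed class and sequence attain this average. The theorem follows from $L\le2T/S$, $d\ge\frac12\ln N$ and $\ln(16Q)\le5\ln Q$. ∎

## Appendix C. Proofs for RECALL

If $J<9\lambda^2$, Theorem 2 follows from $\mathrm{Reg}(A)\le|A|$. So assume $J\ge9\lambda^2$. We use $\lambda\ge4$ and $\sum_{i\le T}1/i\le\lambda/4$ throughout. Define
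$$\iota=\ln(8N)+2m\ln T,\qquad V_t(C,\pi)=\mathbb E_{x\sim\mathcal D_t}\,b_C(x,\pi(x)),$$
$$G_t(B)=\mathbb E\,\frac1J\sum_{k=1}^J\Big(\mathcal R_t(\pi^B_{t,k})+2\lambda V_t(C_{t,k-1},\pi^B_{t,k})\Big).$$
All lists and proposals of round $t$ are independent of $(x_t,r_t)$.

If $c$ entries of $C_t$ choose $a$ at $x_t$, then $a$ is played with probability $c/J$, and in that case $\hat r_t(a)=Jr_t(a)/(1+c)$. Averaging over $a_t$ alone gives
$$r_t(a)-b_{C_t}(x_t,a)\le\mathbb E_{a_t}\hat r_t(a)\le r_t(a),\qquad\mathbb E_{a_t}\hat r_t(a)^2\le J\,b_{C_t}(x_t,a).\tag{3}$$

The first lemma says that the learner earns nearly as much as any guess, even when the guess is credited with its bonuses.

**Lemma 3.** *For every $B\in\mathcal B$ and every nonempty $A'\subseteq[T]$,*
$$\sum_{t\in A'}\big(G_t(B)-\mathbb E\,r_t(a_t)\big)\le\frac{\lambda^2K|A'|}J+J(\iota+\lambda S_{A'}).$$

*Proof.* Step 5 keeps the sum of all awake and asleep weights equal to 1. For $t=1,\dots,T+1$, follow $W_t(B)$ when $t\in A'$ and $\overline W_t(B)$ otherwise. This path starts at $1/(2|\mathcal B|)$ and changes state at most $2S_{A'}$ times. Each change costs a factor $1/T$, and the other mixing steps together cost a factor no smaller than $(1-1/T)^T\ge1/4$. The final weight is at most 1, so
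$$\sum_{t\in A'}\Big(\ln\big(1+g_t(B)/J\big)-\langle P_t,g_t\rangle/J\Big)\le\ln(8|\mathcal B|)+2S_{A'}\ln T\le\iota+\lambda S_{A'}.\tag{4}$$

Write $g_t(B)=\bar r+3\lambda\bar b$, where $\bar r$ and $\bar b\le1$ are the two averages over $k$. By $\ln(1+y)\ge y-y^2/2$ for $y\geq0$, and $J\ge9\lambda^2$,
$$J\ln(1+g_t(B)/J)\ge\bar r+3\lambda\bar b-\bar r^2/J-\bar b.$$
Since $b_{C_t}\le b_{C_{t,k-1}}$, inequality (3) and Jensen's inequality give
$$\mathbb E_{a_t}\bar r\ge\frac1J\sum_kr_t(\pi^B_{t,k}(x_t))-\bar b,\qquad \mathbb E_{a_t}\bar r^2\le J\bar b.$$
As $3\lambda-3\ge2\lambda$, we conclude that $J\,\mathbb E\ln(1+g_t(B)/J)\ge G_t(B)$.

Let $\bar\pi_k$ be the $k$th entry of $C_t$. It is the proposal of a guess drawn from $P_t$, so (3) gives
$$\mathbb E\langle P_t,g_t\rangle\le\mathbb E\,\frac1J\sum_k\Big(\mathcal R_t(\bar\pi_k)+3\lambda V_t(C_{t,k-1},\bar\pi_k)\Big).$$
The reward terms on the right equal $\mathbb E\,r_t(a_t)$. For every $x$, the sum $\sum_kb_{C_{t,k-1}}(x,\bar\pi_k(x))$ consists of one harmonic sum per action, so it is at most $K\lambda/4$. Thus $\mathbb E\langle P_t,g_t\rangle\le\mathbb E\,r_t(a_t)+\lambda^2K/J$. Multiplying (4) by $J$ and taking expectations finishes the proof. ∎

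**Lemma 4.** *There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le2J\iota$ such that, for all $B\in\mathcal B$, all $\pi\in\Pi$ and all lists $C$ of length less than $J$,*
$$\sum_{s\in B}\hat r_s(\pi(x_s))\le\sum_{s\in B}\mathcal R_s(\pi)+\Xi,$$
$$\frac12\sum_{s\in B}V_s(C,\pi)-\Xi\le\sum_{s\in B}b_C(x_s,\pi(x_s))\le2\sum_{s\in B}V_s(C,\pi)+\Xi.$$

*Proof.* For $c\ge1$ and $r\in[0,1]$, we have $\ln(1+r/c)\ge r/(c+r)\ge r/(c+1)$. Hence $\mathbb E_{a_s}e^{\hat r_s(a)/J}\le1+r_s(a)/J$. Conditioning round by round gives, for fixed $B$ and $\pi$,
$$\mathbb E\exp\Big(\frac1J\sum_{s\in B}\big(\hat r_s(\pi(x_s))-\mathcal R_s(\pi)\big)\Big)\le1.$$
By (2), the slack needed in the first line has expectation at most $J\ln(N|\mathcal B|)\le J\iota$.

The second line consists of at most $2JN^J|\mathcal B|$ inequalities, each about a sum of independent variables in $[0,1]$. By (1) and (2), the slack it needs has expectation at most $\ln(2JN^J|\mathcal B|)\le J\iota$.

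Both slacks are nonnegative because $\emptyset\in\mathcal B$. Let $\Xi$ be their sum. ∎

Now fix $A$ and write $v=v_A$. Let $\pi^\circ$ be an optimal policy for the first round of $A$. Then
$$\max_\pi\mathcal R_t(\pi)\le\mathcal R_t(\pi^\circ)+2v\qquad(t\in A).\tag{5}$$
Let $e_t=\mathbb E\,V_t(C_t,\pi^\circ)$, which measures how little round $t$ explores $\pi^\circ$. Let $\bar e(B)$ be the average of $e_s$ over $s\in B$, with $\bar e(\emptyset)=0$. Write $B_t=B\cap[1,t-1]$, and note that $B_t\in\mathcal B$ whenever $B\in\mathcal B$.

**Lemma 5.** *For $t\in A$ and $B\in\mathcal B$ with $B\subseteq A$,*
$$G_t(B)\ge\mathcal R_t(\pi^\circ)+\frac\lambda2e_t-\bar e(B_t)-3\lambda v-\frac{10\lambda J\iota}{|B_t|+1}.$$

*Proof.* If $B_t$ is empty, the right side is negative and the claim holds. Otherwise let $\pi=\pi^B_{t,k}$ and $C=C_{t,k-1}$.

The objective in Step 2 is at least as large at $\pi$ as at $\pi^\circ$. Apply Lemma 4 to $B_t$ and divide by $|B_t|$. Replacing $\mathcal R_s$ or $V_s$ by $\mathcal R_t$ or $V_t$ changes it by at most $v$. Using also $V_t(C,\pi^\circ)\ge V_t(C_t,\pi^\circ)$, we get
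$$\mathcal R_t(\pi)+2\lambda V_t(C,\pi)\ge\frac1{|B_t|}\sum_{s\in B_t}\hat r_s(\pi^\circ(x_s))+\frac\lambda2V_t(C_t,\pi^\circ)-\Big(1+\frac{5\lambda}2\Big)v-\frac{(1+2\lambda)\Xi}{|B_t|}.$$
By (3), $\mathbb E\,\hat r_s(\pi^\circ(x_s))\ge\mathcal R_t(\pi^\circ)-v-e_s$. Take expectations and average over $k$. The constants follow from $\lambda\ge4$ and $1/|B_t|\le2/(|B_t|+1)$. ∎

The next lemma shows that every correct guess has well-explored data, whichever guesses controlled the actions.

**Lemma 6.** *For nonempty $B\in\mathcal B$ with $B\subseteq A$,*
$$\bar e(B)\le\frac{4\lambda K}J+14v+\frac{12\lambda J\iota}{|B|}.$$

*Proof.* As $t$ runs over $B$, the size $|B_t|$ takes the values $0,1,2,\dots$ in turn. Therefore
$$\sum_{t\in B}\bar e(B_t)\le\frac\lambda4\sum_{t\in B}e_t,\qquad\sum_{t\in B}\frac1{|B_t|+1}\le\frac\lambda4.$$
The learner follows a policy from $\Pi$ chosen independently of $(x_t,r_t)$. By (5), $\mathbb E\,r_t(a_t)\le\mathcal R_t(\pi^\circ)+2v$.

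Sum Lemma 5 over $t\in B$, and apply Lemma 3 with $A'=B$, for which $S_B\le m\le\iota$. This gives
$$\frac\lambda4\sum_{t\in B}e_t\le|B|\Big(\frac{\lambda^2K}J+(3\lambda+2)v\Big)+\frac52\lambda^2J\iota+(1+\lambda)J\iota.$$
Divide by $\lambda|B|/4$ and use $\lambda\ge4$. ∎

*Proof of Theorem 2.* In Lemma 5, drop the nonnegative term $\lambda e_t/2$ and bound $\bar e(B_t)$ by Lemma 6. Together with (5), this gives, for all $t\in A$ and all guesses $B\subseteq A$,
$$\max_\pi\mathcal R_t(\pi)-G_t(B)\le\frac{4\lambda K}J+7\lambda v+\frac{34\lambda J\iota}{|B_t|+1}.\tag{6}$$

Split $A$ into the nonempty sets $A^j=\{t\in A:2^j\le M_t<2^{j+1}\}$. There are at most $\lambda$ of them. Since $M_t$ is nondecreasing, each $A^j$ is the intersection of $A$ with an interval, so $S_{A^j}\le S_A$.

Let $t_j=\min A^j$, and let $B^j\in\mathcal B$ consist of the $m$ longest visits of $A\cap[1,t_j]$. For $t\in A^j$ we have $|B^j_t|+1\ge M_{t_j}\ge M_t/2$. Apply (6) and Lemma 3 to each pair $(B^j,A^j)$ and add:
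$$\mathrm{Reg}(A)\le|A|\Big(\frac{2\lambda^2K}J+7\lambda v\Big)+68\lambda J\iota\,n_m(A)+\lambda J(\iota+\lambda S_A).$$
The theorem follows because $n_m(A)\ge1$ and $\iota=O(\ln N+m\ln T)$. ∎

## Appendix D. Omitted Proofs in Section 4

The values of $J$ below are rounded up. If a value falls outside $[1,T]$, the claimed bound is trivial.

*Proof of Corollary 1.* Apply Theorem 2 to each $A_i$, and use $v_{A_i}=0$ and $\sum_iS_{A_i}\le S$. This gives the regret bound. For the tuned bound take $J=\sqrt{KT/(S+n_m\ln N)}$.

The set $A\cap[1,t]$ has at most $S_A$ visits, so
$$M_t\ge\min\{1,m/S_A\}\,|A\cap[1,t]|.$$
Hence $n_m(A)\le(1+\ln T)(1+S_A/m)$. Summing over the sets $A_i$ bounds $n_m$. ∎

*Proof of Corollary 2.* Take $m=\lfloor\ln Q/(2\ln T)\rfloor-1$. Then $T^{2m+2}\le Q$ and $\ln Q/(6\ln T)\le m\le\ln N$. Corollary 1 with $J=\sqrt{KT/((n+S/m)\ln N)}$ gives the upper bound.

Theorem 1 gives the part of the lower bound involving $S$. For the part involving $n$, we use the classical i.i.d. lower bound (Agarwal et al., 2012, building on Auer et al., 2002). For the class of all maps on $\lfloor\ln N/\ln K\rfloor$ contexts and any horizon $T'$, there is a prior on distributions under which every algorithm has regret $\Omega(\min\{T',\sqrt{KT'\ln N/\ln K}\})$.

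Use independent draws from this prior on $n$ segments of nearly equal length. The resulting regret is $\Omega(\min\{T,\sqrt{nKT\ln N/\ln K}\})$. The larger of the two lower bounds proves the claim. ∎

*Proof of Corollary 3.* An interval $I$ has $S_I=1$ and $n_1(I)\le1+\ln T$. The first claim is Theorem 2 with $J=\sqrt{KL/\ln N}$.

For the second, cut $[T]$ greedily into at most $1+\bar\Delta J/K$ intervals, each with $v_I\le K/J$. Theorem 2 gives
$$\mathrm{Reg}=\widetilde O\big(KT/J+J\ln N+J^2\bar\Delta\ln N/K\big).$$
Take $J=\min\{\sqrt{KT/\ln N},\ (K^2T/(\bar\Delta\ln N))^{1/3}\}$. ∎

## Appendix E. Omitted Proofs in Section 5

*Proof of Theorem 3.* Let $N'=N-1$ and $d=\ln N'$, and set
$$\varepsilon=\min\Big\{\frac12,\ \frac{nd}{256R},\ \sqrt{\frac{Sd}{32T\ln(8n)}}\Big\},\qquad k=\frac d{8\varepsilon^2}.$$
It suffices to show $R'\ge\varepsilon T/16$. Since $R'\ge R$, we may assume $R<\varepsilon T/16$.

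**The instance.** Contexts are uniform on $\{0,1\}^{\log_2N}$, and the actions are $0,+1,-1$. The class consists of the constant policy $0$ and the $N'$ nonconstant parities $\chi_j$, which are orthonormal.

Action $0$ always pays $(1+\varepsilon)/2$. Call any other play an *exploration*. Under $\mathcal D^0$, an exploration pays a fair Bernoulli reward, and so loses $\varepsilon/2$. Under $\mathcal D^j$, action $a=\pm1$ pays a Bernoulli reward with mean $\frac12+\varepsilon a\chi_j(x)$. There $\chi_j$ picks the best action at every context, and playing $0$ loses $\varepsilon/2$.

Cut $[T]$ into $S$ intervals of length at most $L=2T/S$, and give them independent uniform labels in $[n]$. The *null* experiment uses $\mathcal D^0$ throughout. The *alternative* draws independent uniform indices $j_1,\dots,j_n$ and uses $\mathcal D^{j_i}$ on the intervals with label $i$. Its sequences lie in $\mathcal E(S,n)$.

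**Under the null, every label is explored little.** Let $X$ be the number of explorations, and $X_i$ the number with label $i$. We have $\mathbb EX\le2R/\varepsilon$, so $X\le8R/\varepsilon$ with probability at least $3/4$.

The labels are independent of the run. Conditionally on the run, (1) gives $\mathbb E\,e^{X_i/L}\le e^{2X/(nL)}$. So with probability at least $7/8$,
$$X_i\le2X/n+L\ln(8n)\qquad\text{for all }i.$$
When $X\le8R/\varepsilon$, each term on the right is at most $k/2$, by the choice of $\varepsilon$. Since $8R/\varepsilon<T/2$, the event
$$\mathcal G=\{X\le T/2,\ \max_iX_i\le k\}$$
has null probability at least $5/8$.

**The two experiments are close on $\mathcal G$.** For an exploration in round $s$, put $y_s=a_s(2r_s(a_s)-1)$. Let $\ell_{i,j}(t)$ be the product of $1+2\varepsilon y_s\chi_j(x_s)$ over those rounds $s\le t$ that are among the first $\lfloor k\rfloor$ explorations with label $i$. Under the null, given the labels, this is a mean-one martingale, and
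$$\mathbb E\,\ell_{i,j}(t)^2\le(1+4\varepsilon^2)^k\le\sqrt{N'}.$$

Let $\Lambda_i(t)=\frac1{N'}\sum_j\ell_{i,j}(t)$. Its increment in round $t$ is at most $\big|\frac1{N'}\sum_j\ell_{i,j}(t-1)\chi_j(x_t)\big|$ in absolute value. By orthonormality, the second moment of this quantity is at most $1/\sqrt{N'}$. Thus
$$\mathrm{Var}\,\Lambda_i(T)\le T/\sqrt{N'}\le1/(32n^3).$$
By Chebyshev's inequality and a union bound, with null probability at least $7/8$ we have $\Lambda_i(T)\ge1-1/(2n)$ for all $i$. In that case $\prod_i\Lambda_i(T)\ge1/2$.

On $\mathcal G$, this product is the likelihood ratio of the labels and the run under the two experiments. So the alternative gives $\mathcal G$ probability at least $\frac12(\frac58-\frac18)=\frac14$. On $\mathcal G$ the learner plays $0$ at least $T/2$ times. Therefore
$$R'\ge\frac14\cdot\frac T2\cdot\frac\varepsilon2=\frac{\varepsilon T}{16}.\qquad∎$$
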